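# A Short Proof of the Merging vs. Ensembling Transition Point for Multi-study Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor can be built from several studies by fitting one model to the merged data or by averaging study-specific fits. For boosting with linear learners, Shyr, Sur, Parmigiani and Patil identified the level of between-study heterogeneity at which the ensemble overtakes the merged fit. We give a shorter proof of their transition point theorem and of its extension to unequal variances. The difference between the two test losses is a single quadratic form in the outcomes, and every constant in the theorems is a sum of values of this form at fixed vectors. The proof needs no bias-variance decomposition, no covariance matrix of an estimator and no rearrangement of traces.

**Keywords:** multi-study prediction, boosting, random effects, quadratic forms

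## 1. Introduction

When several studies record the same outcome and predictors, the relationship between them often changes from one study to the next. An analyst must then choose between 1) *merging*, which fits one model to all observations, and 2) *ensembling*, which fits a model within each study and takes a weighted average of the predictions.

Patil and Parmigiani (2018) found empirically that growing heterogeneity shifts the advantage toward ensembling. Guan, Parmigiani and Patil (2019) located the crossover for least squares and ridge regression under a mixed effects model. Shyr, Sur, Parmigiani and Patil (2022) extended that result to $\ell_2$ boosting with linear learners (Friedman, 2001; Bühlmann and Yu, 2003). They obtained an exact transition point when the random effects share a variance, and a transition interval otherwise. Ramchandran and Mukherjee (2021, 2026) studied a different problem, in which the outcome model is shared and the predictor distributions vary.

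The proof of Shyr et al. derives the bias, covariance matrix and prediction error of each strategy, and then compares the two errors. The variance components literature offers a more direct route. In the method of *synthesis* (Hartley, 1967; Rao, 1968; Hartley, Rao and LaMotte, 1978), an expected mean square is found by treating each design column as if it were the data and adding the resulting mean squares.

In this paper we apply Hartley's idea to the difference between the two test losses. One expansion then yields Theorems 1 and 2 of Shyr et al., with their hypotheses and constants. The theorems and the method of synthesis are due to the authors cited above. Our contribution is the shorter derivation, together with two small by-products. No outside result is used in the proofs.

## 2. Methods

### 2.1 Multi-study setup

Studies $1,\dots,K$ are used for training and studies $K+1,\dots,K+V$ for testing. Study $k$ has $n_k$ observations, fixed predictors $X_k$, and a fixed random effects design $Z_k\in\mathbb R^{n_k\times Q}$. Its outcomes are

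$$
Y_k=f(X_k)+Z_k\gamma_k+\epsilon_k,\qquad k=1,\dots,K+V, \tag{1}
$$

where $f$ is arbitrary. The coordinates $\gamma_{ki}$ and $\epsilon_{kj}$ have mean zero and are pairwise uncorrelated, with variances $\sigma_i^2\ge0$ and $\sigma_\epsilon^2\ge 0$, respectively. Shyr et al. use the absence of correlation between studies without stating it. Nothing else is assumed about the distributions.

We stack the $N$ training outcomes into $Y$ and the test outcomes into $Y_0$. Their means are $f(X)$ and $f(X_0)$. After a basis expansion with $P$ terms, the merged, study-specific and test predictor matrices are $\tilde X$, $\tilde X_k$ and $\tilde X_0$.

### 2.2 Boosting with linear learners

A linear learner is given by a fixed matrix $B\in\mathbb R^{P\times N}$ that sends outcomes to coefficients, with hat matrix $H=\tilde XB$. Ridge regression has $B=(\tilde X^T\tilde X+\lambda I)^{-1}\tilde X^T$. Boosting with learning rate $\eta\in(0,1]$ starts from $\hat\beta_{(0)}=0$ and sets

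$$
\hat\beta_{(m)}=\hat\beta_{(m-1)}+\eta B\,(Y-\tilde X\hat\beta_{(m-1)}).
$$

Each step multiplies the residual by $I-\eta H$, so $M$ steps give

$$
\hat\beta^{\rm Merge}=\tilde RY,\qquad \tilde R=\sum_{m=1}^M\eta B(I-\eta H)^{m-1}.
$$

In the same way, $M_k$ steps on study $k$ with learner $B_k$ give $\tilde R_kY_k$. The ensemble estimator is $\hat\beta^{\rm Ens}=\sum_{k=1}^Kw_k\tilde R_kY_k$, where the weights sum to one. As in Shyr et al., the weights and all tuning parameters are nonrandom.

### 2.3 Performance comparison

Write $L=\tilde X_0\tilde R$ and $L_k=\tilde X_0\tilde R_k$ for the maps from training outcomes to test predictions. With $\|\cdot\|$ the Euclidean norm, the mean squared prediction errors are

$$
\mathrm{MSPE}_{\rm Merge}=E\|Y_0-LY\|^2,\qquad
\mathrm{MSPE}_{\rm Ens}=E\Big\|Y_0-\sum_{k=1}^Kw_kL_kY_k\Big\|^2 .
$$

## 3. Results

Heterogeneity is measured by $\overline{\sigma}^2=P^{-1}\sum_{i=1}^Q\sigma_i^2$. Put $Z'=\mathrm{blkdiag}(Z_1,\dots,Z_K)$. The bias vectors, defined as in the appendix of Shyr et al., are

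$$
b^{\rm Merge}=Lf(X)-f(X_0),\qquad b^{\rm Ens}=\sum_{k=1}^Kw_kL_kf(X_k)-f(X_0).
$$

All of their thresholds have the numerator

$$
c=\sigma_\epsilon^2\Big(\sum_{k=1}^Kw_k^2\,\mathrm{tr}(L_k^TL_k)-\mathrm{tr}(L^TL)\Big)+\|b^{\rm Ens}\|^2-\|b^{\rm Merge}\|^2 .
$$

The denominators are built from the numbers

$$
a_i=\sum_{k=1}^K\Big[(Z'^TL^TLZ')_{i+Q(k-1),\,i+Q(k-1)}-w_k^2\,(Z_k^TL_k^TL_kZ_k)_{i,i}\Big],\qquad i=1,\dots,Q.
$$

Their sum is $S_{\rm Merge}-S_{\rm Ens}$, where

$$
S_{\rm Merge}=\mathrm{tr}(Z'^TL^TLZ'),\qquad S_{\rm Ens}=\sum_{k=1}^Kw_k^2\,\mathrm{tr}(Z_k^TL_k^TL_kZ_k).
$$

### 3.1 Boosting with linear learners

**Theorem 1** (Shyr et al., 2022, Theorem 1)**.** *Let $\sigma_1^2=\dots=\sigma_Q^2$ and $S_{\rm Merge}>S_{\rm Ens}$, and set*

$$
\tau=\frac QP\cdot\frac{c}{S_{\rm Merge}-S_{\rm Ens}}.
$$

*Then $\mathrm{MSPE}_{\rm Ens}\le\mathrm{MSPE}_{\rm Merge}$ exactly when $\overline{\sigma}^2\ge\tau$.*

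All proofs are in Section 5. In the original paper, the equal variance hypothesis is stated in the text after the theorem and in its proof. The expansion behind Theorem 1 also gives the behavior under extreme heterogeneity.

**Corollary 1.** *Let all random effects have variance $\sigma^2$, and put $T=\sum_{k>K}\mathrm{tr}(Z_k^TZ_k)$. If $S_{\rm Merge}+T>0$, then*

$$
\frac{\mathrm{MSPE}_{\rm Ens}}{\mathrm{MSPE}_{\rm Merge}}\longrightarrow\frac{S_{\rm Ens}+T}{S_{\rm Merge}+T}\qquad\text{as }\sigma^2\to\infty .
$$

Corollary 1 of Shyr et al. gives the limit $S_{\rm Ens}/S_{\rm Merge}$. That value applies when predictions are scored against $f(X_0)$. Under (1), the test outcomes have random effects of their own, and these contribute $T$.

For general variances, partition $\{1,\dots,Q\}$ into classes $I_1,\dots,I_D$ according to the value of $\sigma_i^2$. With $J_d=|I_d|$, define

$$
\bar a_d=\frac1{J_d}\sum_{i\in I_d}a_i,\qquad a_+=\max_d\bar a_d,\qquad a_-=\min_d\bar a_d .
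$$

**Theorem 2** (Shyr et al., 2022, Theorem 2)**.**

*(a) If $a_+>0$ and $\overline{\sigma}^2\le\tau_1:=c/(Pa_+)$, then $\mathrm{MSPE}_{\rm Ens}\ge\mathrm{MSPE}_{\rm Merge}$.*

*(b) If $a_->0$ and $\overline{\sigma}^2\ge\tau_2:=c/(Pa_-)$, then $\mathrm{MSPE}_{\rm Ens}\le\mathrm{MSPE}_{\rm Merge}$.*

Shyr et al. write the positivity hypotheses with the class sums $J_d\bar a_d$, which have the same signs as the class means. In part (a), some class means may be negative. Neither theorem restricts the sign of $c$.

### 3.2 Boosting with least squares learners

For unpenalized learners, the positivity hypotheses have a simple meaning. The next result is not needed for the theorems.

**Proposition 1.** *Let the training matrices $\tilde X_k$ have full column rank, let $B$ and $B_k$ be the least squares maps, and let $M_k=M$. Suppose $Z_k$ consists of the same $Q$ columns of $\tilde X_k$ in every study. Write $x_i$ for the column of $\tilde X_0$ belonging to random effect $i$, and $u_{ki}$ for column $i+Q(k-1)$ of $LZ'$. Then, with $\rho=1-(1-\eta)^M$,*

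$$
a_i=\sum_{k=1}^K\Big\|u_{ki}-\frac{\rho x_i}{K}\Big\|^2-\rho^2\|x_i\|^2\sum_{k=1}^K\Big(w_k-\frac1K\Big)^2 .
$$

The first term measures how unevenly merging uses the studies, and the second how unevenly the ensemble does. Equal weights therefore give $a_i\ge0$. Guan et al. handle the corresponding sign question for least squares with Jensen's operator inequality. Identical training designs with unequal weights give $a_i<0$ whenever $x_i\neq0$, so the positivity hypotheses are not automatic.

## 4. Discussion

The argument of Shyr et al. is the only earlier proof of the boosting theorems that we know. (Guan et al. prove the ridge case in a supplement, which we have not examined.) Shyr et al. compute the covariance matrix of each predictor and apply the bias-variance decomposition twice. They then factor a block diagonal covariance, permute factors inside the traces, extract diagonal entries, and finish the two theorems separately.

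The proof below replaces those computations with the single expansion (4), which is the usual formula for the mean of a quadratic form written in uncorrelated coordinates. Three features keep it short. The losses are subtracted before any expectation is taken, so neither MSPE is computed. The mean is treated as one more coordinate, so bias needs no separate argument. Every other coordinate involves just one study, so at most one member of the ensemble responds to it. The final bound by the extreme class means is the same as in Shyr et al., and treating equal variances as the case of one class follows Guan et al.

The proof also shows what the constants are. Each $a_i$ is obtained by giving one training study the $i$th column of $Z_k$ as its outcome, setting all other outcomes to zero, and recording the difference in test loss, summed over $k$. This can be done by running the fitting procedures, without forming $\tilde R$.

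Boosting enters only through linearity, so Theorems 1 and 2 hold for any fixed matrices $L$ and $L_k$. Like the original theorems, they do not cover component-wise boosting or tuning based on the training outcomes, where the predictions are no longer linear in $Y$.

## 5. Appendix

**Proof of Theorems 1 and 2.** Consider any vector of outcomes $v=(v_{\rm tr},v_0)$, with training part $v_{\rm tr}=(v_1,\dots,v_K)$ and test part $v_0$. The difference in test loss,

$$
q(v)=\|v_0-Lv_{\rm tr}\|^2-\Big\|v_0-\sum_{k=1}^Kw_kL_kv_k\Big\|^2, \tag{2}
$$

is a quadratic form in $v$. We need the sign of $\Delta:=E\,q(Y,Y_0)=\mathrm{MSPE}_{\rm Merge}-\mathrm{MSPE}_{\rm Ens}$.

Let $\mu=(f(X),f(X_0))$, and let $e_{kj}$ be the unit vector for observation $j$ of study $k$. Let $z_{ki}$ equal column $i$ of $Z_k$ on study $k$ and zero elsewhere. Model (1) says that

$$
(Y,Y_0)=1\cdot\mu+\sum_{k,j}\epsilon_{kj}\,e_{kj}+\sum_{k,i}\gamma_{ki}\,z_{ki}. \tag{3}
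$$

The product of any two different coefficients among $1,\epsilon_{kj},\gamma_{ki}$ has mean zero. When we substitute (3) into $q$ and take expectations, all cross terms therefore vanish:

$$
\Delta=q(\mu)+\sigma_\epsilon^2\sum_{k,j}q(e_{kj})+\sum_{i}\sigma_i^2\sum_kq(z_{ki}). \tag{4}
$$

By definition, $q(\mu)=\|b^{\rm Merge}\|^2-\|b^{\rm Ens}\|^2$. Every other vector $v$ in (4) is supported on a single study $k$, so (2) gives

$$
q(v)=\begin{cases}\|Lv_{\rm tr}\|^2-w_k^2\|L_kv_k\|^2,&k\le K,\\ 0,&k>K.\end{cases}
$$

Take $k\le K$. For $v=e_{kj}$, the vectors $Lv_{\rm tr}$ and $L_kv_k$ are the columns of $L$ and $L_k$ for that observation. For $v=z_{ki}$, they are column $i+Q(k-1)$ of $LZ'$ and column $i$ of $L_kZ_k$. The squared column lengths of any matrix $C$ are the diagonal entries of $C^TC$. Hence the first two terms of (4) add up to $-c$, and $\sum_kq(z_{ki})=a_i$. That is,

$$
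\Delta=\sum_{i=1}^Q\sigma_i^2a_i-c .
$$

Since $\sigma_i^2$ is constant on each class, replacing each $a_i$ by its class mean leaves this sum unchanged. The $\sigma_i^2$ are nonnegative and add up to $P\overline{\sigma}^2$, so

$$
Pa_-\overline{\sigma}^2-c\;\le\;\Delta\;\le\;Pa_+\overline{\sigma}^2-c. \tag{5}
$$

Under the hypotheses of Theorem 2(a), the right side is at most zero. Under those of Theorem 2(b), the left side is at least zero. In Theorem 1 there is one class, so $a_-=a_+=(S_{\rm Merge}-S_{\rm Ens})/Q>0$, and (5) becomes the equality $\Delta=Pa_+(\overline{\sigma}^2-\tau)$. ∎

**Proof of Corollary 1.** Expansion (4) holds for every quadratic form, so we may apply it to each of the two squared norms in (2). Each MSPE is then an affine function of $\sigma^2$, whose slope is the sum of its losses at the vectors $z_{ki}$. The terms with $k\le K$ add up to $S_{\rm Merge}$ or $S_{\rm Ens}$, respectively. For $k>K$, both losses equal $\|z_{ki}\|^2$, and these terms add up to $T$. The limit is the ratio of the slopes. ∎

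**Proof of Proposition 1.** Since $B\tilde X=I$, we have $B(I-\eta H)=(1-\eta)B$. Thus $\tilde R=\rho B$ and $L\tilde X=\rho\tilde X_0$. Likewise, $L_k\tilde X_k=\rho\tilde X_0$. In the column belonging to random effect $i$, these identities say that $\sum_ku_{ki}=\rho x_i$ and that column $i$ of $L_kZ_k$ is $\rho x_i$. Therefore

$$
a_i=\sum_{k=1}^K\|u_{ki}\|^2-\rho^2\|x_i\|^2\sum_{k=1}^Kw_k^2 .
$$

Subtract $\rho^2\|x_i\|^2/K$ from each of the two quantities in this difference. This centers the $u_{ki}$ at their mean $\rho x_i/K$ and the $w_k$ at their mean $1/K$, which gives the formula. ∎
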